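# A Local Oracle Inequality for Harmonic Map Regression: Pointwise Limits and Optimal Topological Recovery in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Harmonic map regression estimates a manifold-valued regression function by minimizing the empirical Fréchet risk plus $\lambda$ times a Sobolev energy of order $s$. For a scalar covariate, Chen (2026) gave an oracle inequality for the integrated risk, together with pointwise bounds and recovery of the homotopy class when $s=1$. We prove a local oracle inequality: near each point, the error of every global minimizer is bounded by an exponentially weighted sum of nearby approximation errors and noise terms. It holds for every closed target, every covariate dimension $p$ and every integer $s>p/2$, without convexity. It yields the classical pointwise and uniform rates, an equivalent kernel, and a normal limit whose covariance depends on curvature. We also obtain the integrated oracle inequality with leading constant arbitrarily close to one.

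For small $\lambda$, the estimator misses the homotopy class with probability at most $C\lambda^{-p/(2s)}\exp(-cn\lambda^{p/(2s)})$. For maps $S^p\to M$ of energy at most $B$, with $\pi_p(M)\ne0$, the minimax sample size for recovering the class with error probability $\delta$ is of order $B^{p/(2s-p)}\log(B/\delta)$, and the estimator attains it. For loops with noise inside the convexity radius and $s=1$, it attains the optimal error probability $e^{-\Theta(n/B)}$, simultaneously for all $\lambda\le c/B^2$.

## 1 Introduction

A Euclidean smoothing spline is defined by a global minimization, yet it behaves like a local average. With a penalty of order $s$ and weight $\lambda$, the fit at a point is governed by the data within distance about $h=\lambda^{1/(2s)}$. Pointwise risk bounds and limit laws rest on this locality, and their proofs use linearity or convexity (Silverman, 1984; Nychka, 1995; Shang and Cheng, 2013).

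Neither property is available when the response lies in a closed manifold $M$. The admissible maps split into homotopy classes. A minimizer could in principle wind around $M$ inside a small region, or along a thin one, at little cost in integrated risk. This paper shows that global minimizers are nevertheless local.

Pointwise and uniform theory for manifold-valued responses has mostly concerned estimators that are local by construction. Examples are local Fréchet regression (Petersen and Müller, 2019; Chen and Müller, 2022; Im and Jeon, 2026), piecewise polynomial fits in a chart where the loss is convex (Chang and Hu, 2026), and nearest-neighbor denoising and unwrapping of circular data (Fanuel and Tyagi, 2020). Penalized regression between manifolds was studied by Steinke and Hein (2008). Matteo, Stöcker and Tavakoli (2026) prove integrated rates for spherical kernel ridge regression on a region where the objective is convex. Fischer and Wendland (2026) bound the error of kernel approximations to maps between manifolds.

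The closest work is Chen (2026), which studies
$$
\hat F_n\in\operatorname*{arg\,min}_{F\in\mathcal H^s(\mathcal X,M)}\Big\{\frac1n\sum_{i=1}^n d_M^2(Y_i,F(X_i))+\lambda J_s(F)\Big\},\qquad J_s(F)=\int_{\mathcal X}|\nabla^sF|^2. \tag{1.1}
$$
There $\mathcal X$ is one-dimensional and the noise lies in a ball of radius $r_0$ below the convexity radius $\rho_M$. Theorem 4.5 of that paper is an oracle inequality for the integrated excess risk, with an unspecified leading constant. For $s=1$, Theorem 5.4 bounds the risk at interior points, and Theorem 6.7 recovers the homotopy class of a loop of energy at most $B$. The latter takes $\lambda=c_\lambda n^{-2/3}$ with $c_\lambda$ large and, on general targets, $r_0\le\rho_M/4$. It gives error probability $\exp(-cn^{1/3})$ once $n\gtrsim B^3$. Chen argues that the equivalent kernel and topological recovery are particular to $s=1$, and notes that no analogue of the recovery theorem is known for multivariate covariates.

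We analyze the same estimator for every dimension $p$ and every integer $s>p/2$. The support condition is replaced by a weaker growth condition on the Fréchet function. Write $N=nh^p$.

*Local oracle inequality.* Partition $\mathcal X$ into cells $Q$ of size $h$. Let $G$ be any comparison map whose penalized approximation error $a_Q(G)$ is below a fixed constant on each cell. Theorem 4.1 shows that, outside an event of probability $Ch^{-p}e^{-cN}$, the estimator is homotopic to $G$ and
$$
\sup_Q d_M^2(\hat F_n,G)\le C\sum_{Q'}\theta^{\varrho(Q,Q')}\{a_{Q'}(G)+\xi_{Q'}\}\quad\text{for every }Q .
$$
Here $\theta<1$, $\varrho$ counts steps between cells, and the noise terms $\xi_{Q'}$ have size $1/N$. Theorem 4.2 gives the integrated inequality with leading constant $1+\gamma$, for any $\gamma\in(0,1]$.

*Equivalent kernel.* Theorem 5.1 represents the estimator as a kernel average and gives its limit law. On spheres of dimension at least two, curvature inflates the limiting variance by an explicit factor.

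*Topological recovery.* Theorem 6.1 recovers the class for all $s>p/2$. Theorem 6.2 shows that the resulting sample size, error exponent and largest admissible $\lambda$ have the optimal order on $S^p$ when $\pi_p(M)\neq0$. In Chen's setting, Theorem 6.3 lowers the error probability to $3e^{-cn/B}$, allows every $r_0<\rho_M$, and holds for all $\lambda\le c/B^2$ at once.

The main proof replaces the estimator by $G$ on a union of cells and pays only for a boundary layer. Gluing by interpolation and projection is standard for harmonic maps (Schoen and Uhlenbeck, 1982). The iteration is the hole-filling method of Widman (1971); similar iterations give exponential decay for linear kernel interpolation (Hangelbroek, Narcowich and Ward, 2010). The difficulty here is that gluing is possible only where the two maps are already close. In the spirit of Peierls (1936), we start the iteration from the entire set where they are not close, and conclude that this set is empty.

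Sections 2 and 3 give the notation and the model. Section 4 states the oracle inequalities, Section 5 the limit theory, and Section 6 the topological results. Section 7 lists what remains open. All proofs are in the Supplementary Material.

## 2 Geometric and statistical preliminaries

The domain $\mathcal X$ is $[0,1]^p$ or a smooth closed connected Riemannian $p$-manifold. The target $M$ is a smooth closed connected Riemannian $d$-manifold, isometrically embedded in $\mathbb R^D$. Thus $|y-z|\le d_M(y,z)\le C|y-z|$. Unless stated otherwise, $s>p/2$ is an integer. Positive constants $c,C$ may change between lines. They depend only on $\mathcal X$, the embedded target, $s$, and the constants in (A1)–(A2) below.

### 2.1 Riemannian geometry

Let $\kappa_+=\max(\sup\operatorname{Sec}_M,0)$ and $\rho_M=\frac12\min\{\operatorname{inj}(M),\pi/\sqrt{\kappa_+}\}$. Fix $\tau>0$ and a smooth compactly supported map $\Pi:\mathbb R^D\to\mathbb R^D$ that equals the nearest-point projection onto $M$ at all points within distance $\tau$ of $M$. Its derivative at $y\in M$ is the orthogonal projection $\Pi_y$ onto $T_yM$.

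For a probability measure $\mu$ on $M$, put $\varphi_\mu(z)=\int d_M^2(y,z)\,\mu(dy)$. The next lemma follows from standard comparison geometry and Afsari (2011). Explicit constants for inequalities of type (b) in CAT($\kappa$) spaces are given by Boukhateb, Brunel and Stromme (2026) and Schötz (2026).

**Lemma 2.1 (Two-sided variance inequality).**

(a) If $o$ minimizes $\varphi_\mu$, then $\varphi_\mu(z)-\varphi_\mu(o)\le C d_M^2(z,o)$ for all $z\in M$.

(b) Let $r_0<\rho_M$. There is $\eta=\eta(M,r_0)>0$ such that, whenever $\mu$ is supported in $\bar B_M(o,r_0)$ and $\int\log_o y\,\mu(dy)=0$,
$$\varphi_\mu(z)-\varphi_\mu(o)\ge\eta\, d_M^2(z,o)\quad\text{for all }z\in M.$$

*Proof.* See Appendix A.1.

### 2.2 Sobolev spaces and cells

Let $\mathcal H^s=\mathcal H^s(\mathcal X,M)$ consist of the maps in $H^s(\mathcal X,\mathbb R^D)$ with values in $M$. These maps are continuous. The symbol $\nabla^j$ denotes the $j$-th covariant derivative on $\mathcal X$ of an $\mathbb R^D$-valued function, so $J_s$ is Chen's penalty when $p=1$. Throughout,
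$$0<\lambda\le1,\qquad h=\lambda^{1/(2s)},\qquad N=nh^p .$$

Write $\mathcal X$ as a finite union of smoothly embedded cubes with disjoint interiors. For a closed manifold, triangulate it and split each simplex according to its largest barycentric coordinate. Divide each cube into $\lceil1/h\rceil^p$ equal subcubes, called *cells*, and assign each boundary point to one cell.

Cells have diameter at most $Ch$ and volume of order $h^p$. Two cells are *neighbors* if their distance is at most $h$, and $\varrho$ is the resulting graph distance. Comparing volumes shows that there are at most $Ch^{-p}$ cells and that
$$\#\{Q':\varrho(Q,Q')\le j\}\le C(1+j)^p. \tag{2.1}$$
For a family $\mathcal A$ of cells, $\mathcal A^+$ consists of $\mathcal A$ and its neighbors. Define
$$\|w\|_Q^2=h^{-p}\int_Q\big(|w|^2+\lambda|\nabla^sw|^2\big),\qquad b_w=\sum_{j=1}^s|\nabla^jw|^{2s/j}.$$

**Lemma 2.2 (Cell estimates).** For every cell $Q$ and every $w\in H^s(\mathcal X,\mathbb R^D)$:

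(a) $\sup_Q|w|^2+\sum_{j=0}^s h^{2j-p}\int_Q|\nabla^jw|^2\le C\|w\|_Q^2$.

(b) $\lambda h^{-p}\int_Q b_w\le C(1+\sup_Q|w|)^{2s-2}\|w\|_Q^2$.

(c) $\Pi\circ w\in H^s$, and $|\nabla^s(\Pi\circ w)|^2\le Cb_w$ almost everywhere.

(d) The ball $\{\|w\|_Q\le r\}$ can be covered by $\exp\{C(r/t)^{p/s}\}$ balls of radius $t$ in the supremum norm on $Q$.

(e) For every family $\mathcal A$ there is a smooth $\chi:\mathcal X\to[0,1]$ that is $0$ on the cells of $\mathcal A$, is $1$ on the cells outside $\mathcal A^+$, and satisfies $|\nabla^j\chi|\le Ch^{-j}$ for $j\le s$.

*Proof.* See Appendix A.2.

Part (b) with $\lambda=1$ gives
$$\int_{\mathcal X} b_G\le C\{1+J_s(G)\}\qquad(G\in\mathcal H^s). \tag{2.2}$$

## 3 The regression model

### 3.1 Assumptions

The pairs $(X_i,Y_i)$ are independent copies of $(X,Y)$, with law $P$ and empirical measure $P_n$.

**(A1)** *Design density.* $X$ has a density $f$ with $0<c_f\le f\le C_f$.

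**(A2)** *Quadratic growth.* There are a measurable $m:\mathcal X\to M$ and $\eta>0$ such that, for all $x\in\mathcal X$ and $y\in M$,
$$\mathcal E_x(y):=\mathbb E\big[d_M^2(Y,y)-d_M^2(Y,m(x))\mid X=x\big]\ge\eta\,d_M^2(y,m(x)).$$

The excess risk of a map $F$ is $\mathcal E(F)=\int\mathcal E_x(F(x))f(x)\,dx$.

**Remark 3.1 (On (A2)).** Chen assumes that $Y$ lies within distance $r_0<\rho_M$ of its conditional Fréchet mean. By Lemma 2.1(b), this implies (A2). Condition (A2) also allows noise with full support. On a sphere, for example, replacing a proportion $\alpha<1$ of the responses by uniform outliers only multiplies $\eta$ by $1-\alpha$.

### 3.2 Estimator

The embedding $H^s\hookrightarrow C^0$ is compact. Hence the direct method gives a minimizer in (1.1), and it can be selected measurably, as in Chen (2026, Theorem 4.1 and Remark 4.2). Minimizers need not be unique, and our results hold for every selection.

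## 4 Oracle inequalities and convergence rates

### 4.1 The local inequality

The local cost of a comparison map $G\in\mathcal H^s$ is
$$a_Q(G)=h^{-p}\int_Q\big\{d_M^2(G,m)+\lambda b_G\big\}.$$
For $s=1$, $b_G=|\nabla G|^2$ is the density of $J_1(G)$.

**Theorem 4.1 (Local oracle inequality).** Assume (A1)–(A2). There are constants $c_0,c,C>0$ and $\theta\in(0,1)$ with the following property. Let $n\ge1$ and $0<\lambda\le1$, and let $G\in\mathcal H^s$ be a nonrandom map with $\max_Qa_Q(G)\le c_0$. Then there are random variables $\xi_Q\ge0$ and an event $\Omega$ with
$$\mathbb P\Big(\xi_Q>C\Big(\frac uN+\frac{u^2}{N^2}\Big)\Big)\le2e^{-u}\quad(u\ge1),\qquad \mathbb P(\Omega^c)\le Ch^{-p}e^{-cN}, \tag{4.1}$$
such that on $\Omega$ every minimizer $\hat F_n$ satisfies the following.

(a) **(Topology.)** $\sup_{\mathcal X}|\hat F_n-G|\le\tau$, and $\hat F_n$ is homotopic to $G$.

(b) **(Local error.)** For every cell $Q$,
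$$\sup_Qd_M^2(\hat F_n,G)+\|\hat F_n-G\|_Q^2\le C\sum_{Q'}\theta^{\varrho(Q,Q')}\{a_{Q'}(G)+\xi_{Q'}\}. \tag{4.2}$$

*Proof.* See Appendix B.2.

The theorem does not assume that $m$ is smooth, or even continuous. Its probability bound is useful as soon as $N$ exceeds a constant multiple of $\log(e/h)$.

### 4.2 The integrated inequality and rates

The integrated bound needs no condition on the comparison map.

**Theorem 4.2 (Integrated oracle inequality).** Assume (A1)–(A2). For all $n\ge1$ and $\lambda,\gamma\in(0,1]$,
$$\mathbb E\big[\mathcal E(\hat F_n)+\lambda J_s(\hat F_n)\big]\le(1+\gamma)\inf_{G\in\mathcal H^s}\big\{\mathcal E(G)+\lambda J_s(G)\big\}+\frac{C}{\gamma\, n\lambda^{p/(2s)}}.$$

*Proof.* See Appendix B.3.

**Corollary 4.3 (Convergence rates).** Assume (A1)–(A2) and $m\in\mathcal H^s$.

(a) **(Integrated.)** If $\lambda\asymp n^{-2s/(2s+p)}$, then $\mathbb E\int d_M^2(\hat F_n,m)f=O(n^{-2s/(2s+p)})$.

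(b) **(Pointwise.)** Let $x\in\mathcal X$, possibly on the boundary, and suppose that the derivatives of $m$ up to order $s$ are bounded near $x$. With the same $\lambda$,
$$\mathbb E\,d_M^2(\hat F_n(x),m(x))=O(n^{-2s/(2s+p)}).$$

(c) **(Uniform.)** If those derivatives are bounded on $\mathcal X$ and $\lambda\asymp(\log n/n)^{2s/(2s+p)}$, then
$$\mathbb E\sup_{\mathcal X}d_M^2(\hat F_n,m)=O\big((\log n/n)^{2s/(2s+p)}\big).$$

*Proof.* See Appendix B.4.

These are the classical optimal rates for real-valued responses (Stone, 1980, 1982).

## 5 The equivalent kernel and the effect of curvature

Fix an interior point $x_0$. Define the residual $\varepsilon=\log_{m(X)}Y$ and
$$\Sigma(x)=\mathbb E[\varepsilon\varepsilon^\top\mid X=x],\qquad \mathbf H(x)=\mathbb E\big[\tfrac12\operatorname{Hess}_{m(x)}d_M^2(Y,\cdot)\mid X=x\big].$$
We regard both as $D\times D$ matrices that vanish on the normal space. A subscript $0$ denotes evaluation at $x_0$, and $T_0=T_{m(x_0)}M$. Under the hypotheses below, (A2) gives $\mathbb E[\varepsilon\mid X=x]=0$ near $x_0$, and $\mathbf H_0\succeq\eta I$ on $T_0$. Define on $T_0$
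$$K(z)=\frac1{(2\pi)^p}\int_{\mathbb R^p}e^{i\omega\cdot z}\big(|\omega|^{2s}I+f_0\mathbf H_0\big)^{-1}d\omega ,$$
and extend $K(z)$ by zero to the normal space.

**Theorem 5.1 (Equivalent kernel and normal limit).** Assume (A1)–(A2) and $m\in\mathcal H^s$. Suppose that, near $x_0$, the map $m$ is $C^s$ and $d_M(Y,m(x))\le r_1<\operatorname{inj}(M)$ almost surely given $X=x$. Suppose also that $f,\Sigma,\mathbf H$ are continuous at $x_0$. Let $N/\log n\to\infty$ and $N\lambda=O(1)$.

Then, for a sufficiently small fixed ball $U$ around $x_0$ and $Z_i=h^{-1}\exp_{x_0}^{-1}(X_i)$,
$$\sqrt N\log_{m(x_0)}\hat F_n(x_0)=\frac1{\sqrt N}\sum_{X_i\in U}K(Z_i)\varepsilon_i+o_P(1)\ \rightsquigarrow\ \mathcal N(0,\Gamma),$$
where $\Gamma=f_0\int K(z)\Sigma_0K(z)\,dz$.

*Proof.* See Appendix C.

The rate-optimal choice $\lambda\asymp n^{-2s/(2s+p)}$ is allowed. The way the Hessian enters $\Gamma$ parallels the limit theory of Fréchet means (Bhattacharya and Patrangenaru, 2005).

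**Example 5.2 (Spheres).** Let $M$ be the $d$-sphere of curvature $\kappa$, with $d\ge2$, and let the noise at $x_0$ be rotationally symmetric and nondegenerate. Then $\mathbf H_0=\vartheta I$ on $T_0$, where
$$\vartheta=\frac1d+\frac{d-1}d\,\mathbb E\big[\sqrt\kappa|\varepsilon|\cot(\sqrt\kappa|\varepsilon|)\mid X=x_0\big]<1 .$$
Plancherel's identity gives
$$\Gamma=\vartheta^{-2+p/(2s)}\;\frac{f_0^{-1+p/(2s)}\,\Sigma_0}{(2\pi)^p}\int_{\mathbb R^p}\frac{d\omega}{(1+|\omega|^{2s})^2}.$$
A flat target has $\vartheta=1$. Chen (2026, Section 9) asks how curvature affects the pointwise constant, and suggests that localization restores the Euclidean value. For the limiting variance it does not, because $\vartheta$ depends on the spread of the noise, which does not shrink with $n$.

## 6 Topological recovery

### 6.1 Recovery in every dimension

Let $[F]$ denote the free homotopy class of a continuous map $F:\mathcal X\to M$.

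**Theorem 6.1 (Class recovery).** Assume (A1)–(A2), with $m$ continuous. There is $h_0>0$, depending also on $m$, such that
$$\mathbb P\big([\hat F_n]\ne[m]\big)\le Ch^{-p}\exp(-cnh^p)\qquad\text{for all }n\ge1,\ h\le h_0 .$$
If $J_s(m)\le B$ with $B\ge1$, one may take $h_0=cB^{-1/(2s-p)}$. If $|\nabla^jm|\le L^j$ for $1\le j\le s$ with $L\ge1$, one may take $h_0=c/L$.

*Proof.* See Appendix D.1.

Recovery therefore holds whenever $\lambda\to0$ and $\lambda\ge C(\log n/n)^{2s/p}$. At $\lambda=c_\lambda n^{-2s/(2s+p)}$, with any $c_\lambda>0$, the error probability is exponentially small in $n^{2s/(2s+p)}$.

For the circle map $m(x)=kx$, $k\ge1$, and $\lambda=ck^{-2s}$, a sample of size $Ck\log(2k/\delta)$ gives error probability at most $\delta$. With Chen's tuning, $s=1$ and $\lambda\asymp n^{-2/3}$, the theorem applies once $n\gtrsim k^3$, in place of the earlier threshold $k^6$.

### 6.2 Minimax optimality

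Let $\mathcal X=S^p$ with uniform design, and suppose that $\pi_p(M)\ne0$. Fix $0<\eta\le\eta_0(M)$, where $\eta_0\le1$ is the constant of Lemma D.1. Let $\mathcal P_B$ be the set of laws satisfying (A2) for which $m$ is continuous and $J_s(m)\le B$. Let $n^*(B,\delta)$ be the least sample size at which some procedure returns $[m]$ with probability at least $1-\delta$ under every law in $\mathcal P_B$.

**Theorem 6.2 (Optimality).** There is a constant $B_0$ such that the following hold for $B\ge B_0$.

(a) **(Sample size.)** For $0<\delta\le1/4$,
$$n^*(B,\delta)\asymp B^{p/(2s-p)}\log(B/\delta).$$
The estimator (1.1) attains this order with $\lambda=cB^{-2s/(2s-p)}$.

(b) **(Over-regularization.)** There is a noiseless law in $\mathcal P_B$ under which, for $CB^{-1/(2s-p)}\le h\le1$,
$$\mathbb P([\hat F_n]\ne[m])\ge1-Ch^{-p}e^{-cN}.$$

(c) **(Error exponent.)** There is a law in $\mathcal P_B$, with constant $m$, under which $\mathbb P([\hat F_n]\ne[m])\ge e^{-CN}$ whenever $h\le c$ and $N\ge C\log(1/h)$.

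(d) **(Necessity of $s>p/2$.)** If instead $1\le s\le p/2$, then for every $n$ every procedure has worst-case error probability at least $1/2$ over $\mathcal P_B$.

*Proof.* See Appendix D.2.

### 6.3 Loops with bounded noise

In the setting of Chen's recovery theorem, a maximum principle removes both the factor $\log B$ and the lower restriction on $\lambda$.

**Theorem 6.3 (Recovery under bounded noise).** Let $\mathcal X=S^1$ and $s=1$, and assume (A1). Let $0<r_0<\rho_M$ and $J_1(m)\le B$ with $B\ge1$.

(a) There are $c=c(M,r_0,c_f,C_f)>0$ and an event of probability at least $1-3e^{-cn/B}$, determined by $m$ and the design, on which the following holds. For all responses with $d_M(Y_i,m(X_i))\le r_0$ and all $0<\lambda\le c/B^2$, every minimizer in (1.1) is homotopic to $m$.

(b) Suppose that $\pi_1(M)\ne0$, the design is uniform and $B\ge B_0$. Then every procedure errs with probability at least $\frac12e^{-Cn/B}$ under some noiseless law with $J_1(m)\le B$.

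*Proof.* See Appendix D.3.

The optimal sample size under bounded noise is thus of order $B\log(1/\delta)$. It is attained by any choice of $\lambda\in(0,c/B^2]$, including a data-driven one. By Theorem 6.2(b), the order $B^{-2}$ cannot be increased.

The radius $\rho_M$ in (a) cannot be increased in general either. Take $M=S^1$, so that $\rho_M=\pi/2$, and $m\equiv0$. Let $n\ge3$, and let all responses be $0$ except for two consecutive ones equal to $r$ and $-r$, where $\pi/2<r<\pi$. As $\lambda\to0$, the fitted values tend to the responses and are joined by shortest arcs. The fit then winds once.

## 7 Discussion

Locality of (1.1) comes from quadratic growth of the risk and from the possibility of gluing nearby maps. Neither is particular to the Dirichlet energy. The penalty $J_s$ is extrinsic, so our results do not conflict with Proposition 7.1 of Chen (2026), which concerns the intrinsic bienergy.

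Several questions remain open. Theorem 5.1 identifies the limiting variance of this estimator, but not the minimax constant over Sobolev balls. The lower bounds use $\pi_p(M)\ne0$, and fewer observations may suffice when only lower homotopy groups matter. Finally, all results concern global minimizers, and we do not show that a given algorithm finds one.

---

# Supplementary Material

## A Proofs for Section 2 (Preliminaries)

### A.1 Proof of Lemma 2.1 (Variance inequality)

(a) On a compact manifold, the lower curvature bound makes $d_M^2(y,\cdot)$ semiconcave, uniformly in $y$. That is,
$$d_M^2(y,\exp_ov)+d_M^2(y,\exp_o(-v))-2d_M^2(y,o)\le C|v|^2 .$$
Choose $v$ with $\exp_ov=z$ and $|v|=d_M(z,o)$. Integrate in $y$ and use $\varphi_\mu(\exp_o(-v))\ge\varphi_\mu(o)$.

(b) We use Afsari (2011, Theorem 2.1): if $\mu$ is supported in a ball of radius less than $\rho_M$, then $\varphi_\mu$ has a unique minimizer on $M$, which is its only critical point in that ball. Hence $o$ is the unique minimizer.

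Fix $t>0$ with $r_0+t<\rho_M$. Hessian comparison bounds $\operatorname{Hess}\varphi_\mu$ below on $B_M(o,t)$ by a positive constant depending only on $M,r_0,t$. This proves the claim on that ball.

The triples $(o,\mu,z)$ that satisfy the hypotheses and have $d_M(z,o)\ge t$ form a compact set, with the weak topology for $\mu$. On this set, $\varphi_\mu(z)-\varphi_\mu(o)$ is continuous and positive, so it has a positive minimum. Since $d_M$ is bounded, the claim follows. ∎

### A.2 Proof of Lemma 2.2 (Cell estimates)

Parametrize $Q$ by the unit cube and divide the metric by $h^2$. The resulting metrics are uniformly equivalent to the Euclidean one and have uniformly bounded derivatives of each order. In the rescaled metric, $\|w\|_Q^2=\int(|w|^2+|\nabla^sw|^2)$, and the left side of (b) is $\int b_w$.

The difference $\nabla^jw-\partial^jw$ is a combination of the coordinate derivatives $\partial^iw$, $1\le i<j$, with bounded coefficients. The interpolation inequality $\|w\|_{H^{s-1}}\le\epsilon\|\partial^sw\|_2+C_\epsilon\|w\|_2$ therefore makes $\|\cdot\|_Q$ uniformly equivalent to the $H^s$ norm on the unit cube. Part (a) now follows from the Sobolev embedding. Part (d) is the entropy bound of Birman and Solomjak (1967) for $H^s$ balls in the supremum norm.

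For (b), the Gagliardo–Nirenberg inequality (Nirenberg, 1959) gives
$$\int|\partial^iw|^{2s/i}\le C\|w\|_\infty^{2s/i-2}\|w\|_{H^s}^2\qquad(1\le i\le s).$$
Combine this with $|\partial^iw|^{2s/j}\le|\partial^iw|^2+|\partial^iw|^{2s/i}$ for $i\le j\le s$.

For (c), the chain rule bounds $|\nabla^s(\Pi\circ w)|$ by a constant times a sum of products $\prod_l|\nabla^{j_l}w|$ with $j_l\ge1$ and $\sum_lj_l=s$. The square of such a product is $\prod_l(|\nabla^{j_l}w|^{2s/j_l})^{j_l/s}\le b_w$. Part (b) and smooth approximation justify the chain rule for $w\in H^s$.

For (e), mollify the indicator of $\{\operatorname{dist}(\cdot,Q)>h/2\}$ at scale $ch$, using a fixed finite atlas and partition of unity. This gives $\chi_Q$ with values in $[0,1]$, equal to $0$ on $Q$ and to $1$ at distance at least $h$ from $Q$, with $|\nabla^j\chi_Q|\le Ch^{-j}$. Put $\chi=\prod_{Q\in\mathcal A}\chi_Q$. Near any point, only a bounded number of factors differ from $1$. ∎

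## B Proofs for Section 4 (Oracle inequalities)

### B.1 The empirical process on one cell

Fix $G\in\mathcal H^s$ and a cell $Q$. For $F\in\mathcal H^s$ put
$$g_F(x,y)=\{d_M^2(y,F(x))-d_M^2(y,G(x))\}\mathbf 1_Q(x),\qquad \nu_Q(F)=h^{-p}(P_n-P)g_F .$$
For $0<\epsilon\le1$ define
$$\xi_Q(\epsilon)=\sup_{F\in\mathcal H^s}\big\{|\nu_Q(F)|-\epsilon\|F-G\|_Q^2\big\}\ge0 .$$
This is measurable because $\mathcal H^s$ is separable.

**Lemma B.1 (Local noise).** For $u\ge1$,
$$\mathbb P\Big(\xi_Q(\epsilon)>\frac C\epsilon\Big(\frac uN+\frac{u^2}{N^2}\Big)\Big)\le2e^{-u}.$$
In particular, $\mathbb E\xi_Q(\epsilon)\le C/(\epsilon N)$ when $N\ge1$. The constants do not depend on $G$.

*Proof.* Let $S(r)=\sup\{|\nu_Q(F)|:\|F-G\|_Q\le r\}$. We have $|g_F-g_{F'}|\le C|F-F'|\mathbf 1_Q$ and $\mathbb P(X\in Q)\le Ch^p$. By Lemma 2.2(a),(d), the class defining $S(r)$ has envelope $Cr\mathbf 1_Q$, and its bracketing numbers satisfy
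$$\log N_{[\,]}(t,L^2(P))\le C(rh^{p/2}/t)^{p/s}.$$
The bracketing maximal inequality (van der Vaart, 1998, Corollary 19.35) and $p<2s$ give
$$\mathbb ES(r)\le\frac{C}{h^p\sqrt n}\int_0^{Crh^{p/2}}\sqrt{1+\log N_{[\,]}(t,L^2(P))}\,dt\le\frac{Cr}{\sqrt N}.$$

For a class with $|g|\le b$ and $Pg^2\le\sigma^2$, Talagrand's inequality (Bousquet, 2002) shows that $Z=\sup|(P_n-P)g|$ is at most $C(\mathbb EZ+\sigma\sqrt{u/n}+bu/n)$ with probability at least $1-e^{-u}$. Here $b\le Cr$ and $\sigma\le Crh^{p/2}$. With $t=\sqrt{u/N}+u/N$, we obtain
$$\mathbb P(S(r)>Crt)\le e^{-u}\qquad(u\ge1).$$

Apply this at radius $r_j=2^jt/\epsilon$ and level $u+j\le(1+j)u$, for each $j\ge0$. With probability at least $1-2e^{-u}$,
$$S(r_j)\le C(1+j)2^jt^2/\epsilon\quad\text{for all }j .$$
Given $F$, take the least $j$ with $\|F-G\|_Q\le r_j$. If $j\ge1$, then $\epsilon\|F-G\|_Q^2\ge4^{j-1}t^2/\epsilon$. Therefore
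$$\xi_Q(\epsilon)\le\frac{t^2}{\epsilon}\sup_{j\ge0}\big\{C(1+j)2^j-4^{j-1}\mathbf 1_{j\ge1}\big\}\le\frac{Ct^2}\epsilon .$$
Integrating the tail gives the bound on the mean. ∎

Next define the local penalized risk and the local objective,
$$V_Q(F)=h^{-p}\int_Q\big\{\mathcal E_x(F(x))f(x)+\lambda|\nabla^sF|^2\big\},\qquad \Phi_Q(F)=V_Q(F)-V_Q(G)+\nu_Q(F).$$
The sum $h^p\sum_Q\Phi_Q(F)$ is the objective of (1.1) at $F$ minus its value at $G$. Each $\Phi_Q(F)$ depends only on $F|_Q$, and it vanishes if $F=G$ on $Q$.

By (A1)–(A2) and the triangle inequality, there is $C_1\ge1$ with
$$\|F-G\|_Q^2\le C_1\{V_Q(F)+V_Q(G)\}. \tag{B.1}$$
By Lemma 2.1(a) and $|\nabla^sG|^2\le b_G$,
$$V_Q(F)\le C\{\|F-G\|_Q^2+a_Q(G)\}. \tag{B.2}$$

### B.2 Proof of Theorem 4.1 (Local oracle inequality)

Put $\xi_Q=\xi_Q(1/(2C_1))$ and $\Delta_Q=a_Q(G)+\xi_Q$. By (B.1) and (B.2), simultaneously for all $F\in\mathcal H^s$,
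$$c\|F-G\|_Q^2-C\Delta_Q\le\Phi_Q(F)\le C\|F-G\|_Q^2+C\Delta_Q. \tag{B.3}$$
Let $\Omega=\{\max_Q\xi_Q\le c_0\}$, where $c_0$ is chosen in Step 3. Lemma B.1 gives the first bound in (4.1). Taking $u=cN$ and a union bound over cells gives the second, which is trivial if $cN<1$.

The rest of the proof is deterministic. Let $\hat F_n$ be any minimizer, and put $w=\hat F_n-G$. For a family $\mathcal A$ of cells write
$$E(\mathcal A)=\sum_{Q\in\mathcal A}\|w\|_Q^2,\qquad \Delta(\mathcal A)=\sum_{Q\in\mathcal A}\Delta_Q .$$
Let $\mathcal B=\{Q:\sup_Q|w|>\tau\}$.

*Step 1: gluing.* Let $\mathcal A\supseteq\mathcal B$, take $\chi$ from Lemma 2.2(e), and set
$$F_{\mathcal A}=\Pi(G+\chi w).$$
We have $\chi=0$ on the cells of $\mathcal A$ and $|w|\le\tau$ on all other cells. Thus $|\chi w|\le\tau$ everywhere, and $F_{\mathcal A}\in\mathcal H^s$. This map equals $G$ on $\mathcal A$ and equals $\hat F_n$ outside $\mathcal A^+$.

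Consider a cell $Q\in\mathcal A^+\setminus\mathcal A$. There $|F_{\mathcal A}-G|\le C|w|$, and Lemma 2.2(c) gives $|\nabla^sF_{\mathcal A}|^2\le C(b_G+b_{\chi w})$. Since $|\chi w|\le\tau$, Lemma 2.2(b), the Leibniz rule and Lemma 2.2(a) give
$$\lambda h^{-p}\int_Qb_{\chi w}\le C\|\chi w\|_Q^2\le C\|w\|_Q^2 .$$
Hence
$$\|F_{\mathcal A}-G\|_Q^2\le C\{\|w\|_Q^2+a_Q(G)\}. \tag{B.4}$$

*Step 2: hole filling.* Compare the objective at $\hat F_n$ and at $F_{\mathcal A}$. The cells outside $\mathcal A^+$ cancel, so
$$\sum_{Q\in\mathcal A^+}\Phi_Q(\hat F_n)\le\sum_{Q\in\mathcal A^+\setminus\mathcal A}\Phi_Q(F_{\mathcal A}).$$
By (B.3) and (B.4),
$$E(\mathcal A)\le C_2\{E(\mathcal A^+)-E(\mathcal A)+\Delta(\mathcal A^+)\}.$$
With $\theta=C_2/(1+C_2)$, this becomes
$$E(\mathcal A)\le\theta\{E(\mathcal A^+)+\Delta(\mathcal A^+)\}.$$

Suppose $\mathcal A\neq\emptyset$. Each enlargement $\mathcal A_j=\{Q:\varrho(\mathcal A,Q)\le j\}$ also contains $\mathcal B$, so the last inequality can be iterated. Since $w\in H^s$, we have $\theta^jE(\mathcal A_j)\to0$. It follows that
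$$E(\mathcal A)\le\sum_{j\ge1}\theta^j\Delta(\mathcal A_j)\le\frac1{1-\theta}\sum_{Q'}\theta^{\varrho(\mathcal A,Q')}\Delta_{Q'}. \tag{B.5}$$
None of the constants in Steps 1 and 2 depends on $c_0$.

*Step 3: $\mathcal B$ is empty on $\Omega$.* Suppose otherwise, and take $\mathcal A=\mathcal B$. Lemma 2.2(a) gives $E(\mathcal B)\ge c\tau^2\,\#\mathcal B$. On $\Omega$ every $\Delta_Q$ is at most $2c_0$, so (B.5) and (2.1) give
$$E(\mathcal B)\le\frac{2c_0}{1-\theta}\sum_{Q\in\mathcal B}\sum_{Q'}\theta^{\varrho(Q,Q')}\le Cc_0\,\#\mathcal B .$$
For small enough $c_0$ these bounds contradict each other. Thus $|w|\le\tau$ everywhere, and $\Pi(G+tw)$, $0\le t\le1$, is a homotopy from $G$ to $\hat F_n$. This proves (a).

Now that $\mathcal B=\emptyset$, (B.5) applies to $\mathcal A=\{Q\}$. Together with Lemma 2.2(a), it gives (b). ∎

### B.3 Proof of Theorem 4.2 (Integrated oracle inequality)

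Write $V(F)=\mathcal E(F)+\lambda J_s(F)=h^p\sum_QV_Q(F)$. Comparison with a constant map gives $V(\hat F_n)\le2\operatorname{diam}(M)^2$, which settles the case $N<1$.

Let $N\ge1$, fix $G$, and put $\epsilon=\gamma/(3C_1)$. Since $\sum_Q\Phi_Q(\hat F_n)\le0$, (B.1) gives
$$V(\hat F_n)\le V(G)+\frac\gamma3\{V(\hat F_n)+V(G)\}+h^p\sum_Q\xi_Q(\epsilon).$$
By Lemma B.1, the last term has mean at most $C/(\gamma N)$. Rearrange, use $(1+\gamma/3)/(1-\gamma/3)\le1+\gamma$, and take the infimum over $G$. ∎

### B.4 Proof of Corollary 4.3 (Convergence rates)

Part (a) follows from Theorem 4.2 with $G=m$ and from (A2).

By (2.2),
$$\max_Qa_Q(m)\le Ch^{2s-p}\{1+J_s(m)\}. \tag{B.6}$$
Hence Theorem 4.1 applies with $G=m$ once $h$ is small.

Suppose that the derivatives of $m$ are bounded on a neighborhood of a compact set $\bar U$. Cells inside that neighborhood have $a_Q(m)=O(\lambda)$. All other cells are at graph distance of order at least $1/h$ from the cells meeting $U$, so their total weight in (4.2) is $O(\lambda)$. Thus, when $h\to0$ and $N\ge1$,
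$$\max_{Q\cap U\ne\emptyset}\mathbb E\big[\mathbf 1_\Omega\|\hat F_n-m\|_Q^2\big]=O(\lambda+1/N). \tag{B.7}$$
For the tunings in (b) and (c), $\mathbb P(\Omega^c)$ decays faster than any power of $n$, and $d_M$ is bounded. With Lemma 2.2(a), this proves (b).

For (c), take $u=3\log n$ in (4.1). Then $\max_Q\xi_Q=O(\log n/N)=O(\lambda)$ outside an event of probability $O(n^{-2})$. Apply (4.2). ∎

## C Proofs for Section 5 (Equivalent kernel)

**Proof of Theorem 5.1.** Constants in this proof may depend on $P$ and on $\sup_nN\lambda$. Choose a normal ball $U$ such that the local hypotheses hold on a neighborhood of $\bar U$. The tuning conditions imply $h\to0$. Apply Theorem 4.1 with $G=m$; then $\mathbb P(\Omega)\to1$.

*Step 1: rescaling.* Let $\zeta$ be smooth, supported in $U$, and equal to $1$ near $x_0$. Put $x(z)=\exp_{x_0}(hz)$ and
$$v_n(z)=\sqrt N\,\mathbf 1_\Omega\,\big(\zeta(\hat F_n-m)\big)(x(z))$$
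on the rescaled ball, with $v_n=0$ outside it. Let $I_k=k+[0,1]^p$ for $k\in\mathbb Z^p$. Each $I_k$ meets a bounded number of rescaled cells. By (B.7) and $N\lambda=O(1)$,
$$\sup_k\mathbb E\|v_n\|_{H^s(I_k)}^2\le C. \tag{C.1}$$

For $\phi:\mathbb R^p\to T_0$ define $\|\phi\|_*=\sum_k\|\phi\|_{H^s(I_k)}$ and
$$L_n(\phi)=\int\big\{\langle\partial^sv_n,\partial^s\phi\rangle+f_0\langle\mathbf H_0v_n,\phi\rangle\big\}\,dz,\qquad W_n(\phi)=\frac1{\sqrt N}\sum_{X_i\in U}\langle\varepsilon_i,\phi(Z_i)\rangle .$$
Here $\partial^s$ is the full tensor of derivatives of order $s$. The variable $W_n(\phi)$ is centered, with variance at most $C\|\phi\|_2^2$. Together with (C.1), this gives
$$\mathbb E|L_n(\phi)|+\mathbb E|W_n(\phi)|\le C\|\phi\|_*. \tag{C.2}$$

*Step 2: the linearized equation.* We show that, for $\phi\in C_c^\infty(\mathbb R^p,T_0)$,
$$L_n(\phi)=W_n(\phi)+o_P(1). \tag{C.3}$$
Let $V$ be a ball containing the support of $\phi$, and put $u_n(z)=\hat F_n(x(z))$. On $\Omega$ and for large $n$, $u_n=m(x(\cdot))+N^{-1/2}v_n$ on $V$. Thus $u_n\to m(x_0)$ in $H^s(V)$ in probability.

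With probability tending to one, the distances $d_M(\hat F_n(X_i),Y_i)$ with $Z_i\in V$ are therefore bounded away from $\operatorname{inj}(M)$. Differentiate the objective along the variation $\Pi(u_n+t\phi)$ at $t=0$ to obtain
$$\sqrt N\int\langle\nabla^su_n,\nabla^s(\Pi_{u_n}\phi)\rangle=\frac1{\sqrt N}\sum_{Z_i\in V}\big\langle\log_{\hat F_n(X_i)}Y_i,\phi(Z_i)\big\rangle. \tag{C.4}$$
The left side uses the rescaled metric, which converges smoothly to the Euclidean metric on $V$.

On the left, $\Pi_{u_n}\phi\to\phi$ in $H^s$ in probability, because composition with a smooth map is continuous on $H^s(V)$ for $s>p/2$. In coordinates,
$$\sqrt N\,\nabla^su_n=\nabla^sv_n+\sqrt{N\lambda}\,(\nabla^sm)(x(\cdot)),$$
which is $O_P(1)$ in $L^2(V)$. The tensor $(\nabla^sm)(x(\cdot))$ converges uniformly on $V$ to a constant, and $\int\partial^s\phi=0$. So the left side of (C.4) equals $\int\langle\partial^sv_n,\partial^s\phi\rangle+o_P(1)$.

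On the right, let $A_i$ be the derivative of $y\mapsto\log_{\Pi(y)}Y_i$ at $m(X_i)$. These matrices are uniformly bounded, and $\Pi_{m(x)}\mathbb E[A_i\mid X_i=x]=-\mathbf H(x)$. There are $O_P(N)$ indices with $Z_i\in V$, and $\sup_V|v_n|=O_P(1)$. By Taylor expansion, the right side of (C.4) is
$$W_n(\phi)+T_n(v_n)+O_P(N^{-1/2}),\qquad T_n(v)=\frac1N\sum_{Z_i\in V}\langle A_iv(Z_i),\phi(Z_i)\rangle .$$

For a fixed continuous $v$, the variable $T_n(v)$ has variance $O(1/N)$, and its mean tends to $-f_0\int\langle\mathbf H_0v,\phi\rangle$. The linear functionals $T_n$ on $C(\bar V)$ have norm $O_P(1)$, so the convergence is uniform on compact subsets of $C(\bar V)$. By (C.1) and the compact Sobolev embedding, $(v_n)$ is tight in $C(\bar V)$. Hence
$$T_n(v_n)=-f_0\int\langle\mathbf H_0v_n,\phi\rangle+o_P(1),$$
and (C.3) follows.

*Step 3: the kernel.* Fix $e\in T_0$ and take $\phi=Ke$. Its Fourier transform and all derivatives of that transform are $O((1+|\omega|)^{-2s})$. Since $2s>p$, we get $z^\alpha\phi\in H^s(\mathbb R^p)$ for every multi-index $\alpha$. Thus $\|\phi\|_*<\infty$, and truncation and mollification approximate $\phi$ in $\|\cdot\|_*$ by test functions. By (C.2), (C.3) extends to $\phi=Ke$.

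Plancherel's identity and Fourier inversion give $L_n(Ke)=\langle v_n(0),e\rangle$. Also,
$$\sqrt N\log_{m(x_0)}\hat F_n(x_0)=\Pi_{m(x_0)}v_n(0)+o_P(1).$$
This proves the representation. The summands of $W_n(Ke)$ are independent, centered and bounded by $CN^{-1/2}$. By dominated convergence, their total variance tends to $\langle\Gamma e,e\rangle$. Lindeberg's theorem and the Cramér–Wold device complete the proof. ∎

## D Proofs for Section 6 (Topological recovery)

### D.1 Proof of Theorem 6.1 (Class recovery)

Choose a smooth $G:\mathcal X\to M$ so close to $m$ uniformly that $[G]=[m]$ and, for all $h$,
$$a_Q(G)\le c_0/2+C\lambda\sup b_G .$$
Theorem 4.1(a) applies for small $h$. For the explicit values of $h_0$, take $G=m$ and use (B.6) or the bound $a_Q(m)\le C(Lh)^{2s}$. ∎

### D.2 Proof of Theorem 6.2 (Optimality)

Fix $y_0\in M$. We first construct noise distributions with bounded likelihood ratios.

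**Lemma D.1 (A dominated noise family).** There are $\eta_0\in(0,1]$, $\Lambda<\infty$, a probability measure $\mu_*$, and a measurable family of probability measures $(\mu_y)_{y\in M}$, such that $\mu_y\le\Lambda\mu_*$ and, for all $y,z\in M$,
$$\varphi_{\mu_y}(z)-\varphi_{\mu_y}(y)\ge\eta_0d_M^2(z,y),\qquad\varphi_{\mu_*}(z)-\varphi_{\mu_*}(y_0)\ge\eta_0d_M^2(z,y_0).$$

*Proof.* The cut locus of $y_0$ is closed and has empty interior. For each $y$, choose $d+1$ points of $B_M(y,\rho_M/2)$ outside it whose logarithms at $y$ span a simplex with $0$ in its interior. The same points work for all $y'$ near $y$, and the barycentric coordinates of $0$ vary continuously.

A finite subcover gives a finite set $S$ and a measurable family $\mu_y$ supported in $S\cap B_M(y,\rho_M/2)$ with $\int\log_yz\,\mu_y(dz)=0$. Lemma 2.1(b) gives the first inequality.

Let $\bar v$ be the average of $\log_{y_0}$ over $S$, and put
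$$\mu_*=(1-\epsilon)\delta_{y_\epsilon}+\epsilon\operatorname{Unif}(S),\qquad y_\epsilon=\exp_{y_0}\Big(-\frac{\epsilon}{1-\epsilon}\bar v\Big).$$
For small $\epsilon$, the function $\varphi_{\mu_*}$ is smooth on a fixed neighborhood of $y_0$ and is critical at $y_0$. As $\epsilon\to0$, it converges to $d_M^2(y_0,\cdot)$ uniformly on $M$ and in $C^2$ on that neighborhood. The second inequality therefore holds with constant $1/2$ for some $\epsilon>0$. Take $\Lambda=\#S/\epsilon$. ∎

*The hypotheses.* Choose a smooth $\beta:\mathbb R^p\to M$ that equals $y_0$ for $|z|\ge1/2$ and represents a nontrivial element of $\pi_p(M,y_0)$. For $x\in S^p$ and $0<r\le1$, let $m_{x,r}=\beta(r^{-1}\exp_x^{-1}(\cdot))$ on $B(x,r)$, and $m_{x,r}=y_0$ elsewhere. This map is not null-homotopic, and
$$|\nabla^jm_{x,r}|\le(C/r)^j\quad(1\le j\le s),\qquad J_s(m_{x,r})\le Cr^{p-2s}.$$
The ball $B(x,r)$ has probability $v\asymp r^p$, and $v\le1/2$.

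Under $P_0$, let $Y\sim\mu_*$ independently of $X$. Under $P_{x,r}$, let $Y$ have conditional law $\mu_{m_{x,r}(X)}$ if $X\in B(x,r)$, and $\mu_*$ otherwise. Both laws satisfy (A2), with regression functions $y_0$ and $m_{x,r}$. Write $dP_{x,r}/dP_0=1+g_x$. Then $g_x$ vanishes when $X\notin B(x,r)$, and
$$P_0g_x=0,\qquad P_0g_x^2\le\Lambda v .$$

The two sample laws agree on the event that no design point lies in $B(x,r)$. Every procedure therefore errs, under one of them, with probability at least
$$\tfrac12(1-v)^n\ge\tfrac12e^{-2nv}. \tag{D.1}$$
The same bound holds for the noiseless laws $Y=y_0$ and $Y=m_{x,r}(X)$.

*Part (a).* The upper bound is Theorem 6.1 with $h=cB^{-1/(2s-p)}$.

For the lower bound, take $r=r_B:=CB^{-1/(2s-p)}$, so that $P_{x,r}\in\mathcal P_B$. Choose $k\ge cr^{-p}$ disjoint balls $B(x_j,r)$, and let $\bar P=k^{-1}\sum_jP_{x_j,r}^{\otimes n}$. Since $g_{x_j}g_{x_l}=0$ for $j\ne l$,
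$$\chi^2(\bar P,P_0^{\otimes n})=\frac1{k^2}\sum_j\big\{(1+P_0g_{x_j}^2)^n-1\big\}\le\frac{e^{\Lambda nv}}k .$$
A procedure with error probability at most $\delta\le1/4$ forces the total variation distance between these two measures to be at least $1/2$. Hence $\chi^2\ge1$, and
$$nv\ge\Lambda^{-1}\log k\ge c\log B .$$
By (D.1), also $nv\ge\frac12\log(1/(2\delta))\ge\frac14\log(1/\delta)$. Since $v\asymp B^{-p/(2s-p)}$, the lower bound follows.

*Part (b).* Take $Y=m_{x,r_B}(X)$ and the constant comparison map $G\equiv y_0$. Then $a_Q(G)\le C(r_B/h)^p$, which is at most $c_0$ when $h\ge Cr_B$. By Theorem 4.1(a), the estimator is null-homotopic on $\Omega$.

*Part (c).* Take $r=Ch$, with $C$ large enough for Theorem 6.1 to apply to $m_{x,r}$ through its derivative bounds. The condition $h\le c$ ensures $r\le1$. Let $A$ be the event that $\hat F_n$ is not null-homotopic. If $N\ge C\log(1/h)$, then $P_{x,r}^{\otimes n}(A)\ge1/2$. By the Cauchy–Schwarz inequality,
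$$\tfrac14\le P_0^{\otimes n}(A)(1+\Lambda v)^n\le P_0^{\otimes n}(A)e^{CN}.$$
Since $N\ge1$, the law $P_0$ has the stated property.

*Part (d).* If $2s\le p$, then $J_s(m_{x,r})\le C$ for all $r\le1$. Let $r\to0$ in (D.1). ∎

### D.3 Proof of Theorem 6.3 (Bounded noise)

Part (b) is (D.1) for the noiseless laws with $r=r_B$. For part (a) we use a strictly contracting version of the radial folding map from the maximum principle for harmonic maps (Jost, 1983; see also Afsari, 2011).

**Lemma D.2 (Folding onto a ball).** Let $o\in M$ and $0<r<\rho_M$. There is a 1-Lipschitz map $\Psi_{o,r}:M\to\bar B_M(o,r)$ that fixes this ball pointwise. For each $t>0$ there is $\omega=\omega(M,r,t)>0$ such that $\Psi_{o,r}$ multiplies the length of any curve in $\{d_M(\cdot,o)>r+t\}$ by at most $1-\omega$.

*Proof.* Put $R=r+\rho_M<2\rho_M$. Let $\psi(a)=a$ on $[0,r]$ and $\psi(a)=r(R-a)/\rho_M$ on $[r,R]$. For unit vectors $u$ and $a\le R$, define
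$$\Psi_{o,r}(\exp_o(au))=\exp_o(\psi(a)u),$$
and send all other points to $o$. This map is continuous and piecewise smooth.

For $r<a<R$, Gauss's lemma shows that its differential preserves the orthogonal splitting into radial and angular directions. The radial factor is $r/\rho_M<1$.

Let $\operatorname{sn}(a)=\sin(\sqrt{\kappa_+}a)/\sqrt{\kappa_+}$, read as $a$ when $\kappa_+=0$. By Rauch comparison, $|J|/\operatorname{sn}$ is nondecreasing on $(0,R]$ for normal Jacobi fields with $J(0)=0$. The angular factor is therefore at most $\operatorname{sn}(\psi(a))/\operatorname{sn}(a)$. This ratio is less than $1$, because $\psi(a)<a$ and $\psi(a)+a\le R<\pi/\sqrt{\kappa_+}$. By continuity it is bounded away from $1$ for $r+t\le a\le R$. ∎

*Step 1: a partition adapted to $m$.* Let $\epsilon=\min\{1,(\rho_M-r_0)/8\}$. Cut the circle into consecutive arcs $I_j$ of equal mass, between $\epsilon/2$ and $\epsilon$, for the measure $(1+|m'|)\,dx$. The curve $m$ has length at most $\epsilon$ on each arc. By the Cauchy–Schwarz inequality,
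$$\sum_j\frac1{|I_j|}\le\frac4{\epsilon^2}\int(1+|m'|)^2\le B':=CB. \tag{D.2}$$

Let $\alpha\in(0,1/4]$ be a constant, fixed in Step 2. Split each $I_j$ into two end arcs of length $\alpha|I_j|$ and a middle arc. Consider the event that, for every $j$, the middle arc contains at least $c_fn|I_j|/4$ design points and the end arcs together contain at most $4\alpha C_fn|I_j|$. By Chernoff's bound, it fails with probability at most $2\sum_je^{-cn|I_j|}$.

Put $a=cn/B'$ and $q_j=B'|I_j|$. By (D.2), $q_j\ge1$ and $\sum_j1/q_j\le1$. If $a\ge1$, then $e^{-aq_j}\le e^{-a}/q_j$, so the failure probability is at most $2e^{-a}$. If $a<1$, the bound $3e^{-a}$ is trivial. We work on this event from now on.

*Step 2: the estimator approaches $m$ in every arc.* Let $o_j$ be the value of $m$ at the initial point of $I_j$, and put $r=r_0+\epsilon$. All responses with $X_i\in I_j$ lie in $\bar B_M(o_j,r)$. We claim that some $t_j\in I_j$ satisfies
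$$d_M(\hat F_n(t_j),o_j)\le r+\epsilon .$$

Suppose not, and write $\Psi=\Psi_{o_j,r}$. For $X_i\in I_j$, a minimizing geodesic from $Y_i$ to $\hat F_n(X_i)$ has a final segment of length $\epsilon/2$ in $\{d_M(\cdot,o_j)>r+\epsilon/2\}$. Since $\Psi$ fixes $Y_i$, Lemma D.2 gives a constant $c_1>0$ with
$$d_M(Y_i,\Psi(\hat F_n(X_i)))\le d_M(Y_i,\hat F_n(X_i))-c_1 .$$
The squared distance thus falls by at least $c_1^2$.

Replace $\hat F_n$ by $\Psi\circ\hat F_n$ on the middle arc. Reconnect it to $\hat F_n$ by constant-speed minimizing geodesics on the two end arcs. The objective changes by at most
$$-\frac{c_1^2c_f}4|I_j|+4\alpha C_f\operatorname{diam}(M)^2|I_j|+\frac{2\lambda\operatorname{diam}(M)^2}{\alpha|I_j|}.$$
Fix $\alpha$ so that the second term is at most $c_1^2c_f|I_j|/8$. Since $|I_j|\ge1/B'$, the total is negative for $\lambda\le c/B^2$ with $c$ small. This contradicts minimality and proves the claim.

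*Step 3: the maximum principle.* On the arc $[t_j,t_{j+1}]\subset I_j\cup I_{j+1}$, all responses and both endpoint values of $\hat F_n$ lie in $\bar B_M(o_{j+1},r_0+3\epsilon)$. Compose $\hat F_n$ with $\Psi_{o_{j+1},r_0+3\epsilon}$ on this arc. The endpoint values are unchanged and no data term increases. If $\hat F_n$ leaves the ball, it travels a positive length outside it, and the composition strictly lowers $J_1$.

By minimality, $\hat F_n$ stays in the ball. Hence $d_M(\hat F_n,m)\le r_0+4\epsilon<\rho_M$ on the whole circle, and $\exp_m(t\log_m\hat F_n)$, $0\le t\le1$, is a homotopy from $m$ to $\hat F_n$. ∎
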